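# How Many Random Parameters Can Repeated Cross-Sectional Data Identify? A Residue Criterion for Scalar Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated cross-sectional (RCS) data record each subject once. Methods such as the emulator-informed deep generative model (EIDGM) use these data to estimate the distribution of the parameters of a differential equation (DE). For a scalar DE the data form a function of two variables, time and state, which suggests that only two random parameters can be recovered. We determine the true limit for scalar DEs with a rational right-hand side $f$. Let $n_p$ be the number of non-redundant parameters, and let $\rho$ be the number of functionally independent residues of $1/f$. If $n_p\le\rho+2$, every distribution supported near a generic parameter value is identified among such distributions. If $n_p>\rho+2$, every open set carries distinct smooth distributions with identical data. In particular, polynomial DEs with arbitrarily many random coefficients are locally identifiable when the initial value is common. We also prove global results. For the logistic model, RCS data determine the law of the whole trajectory for any compactly supported distribution of growth rate, carrying capacity and initial value. For growth from below capacity, this remains true under additive noise of unknown law.

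## I. Introduction

When a DE describes a population, its parameters usually differ between subjects, and the object of interest is their joint distribution. If each subject can be followed over time, this distribution can be assembled from individual fits. Many measurements, however, destroy the subject. The resulting RCS data reveal the distribution of the state at each time, but never link two times.

Cho, Cho, Jo and Hwang [1] proposed EIDGM for this setting, following earlier work in [2]. It adjusts a parameter distribution until the simulated (time, state) pairs match the observed ones in Wasserstein distance. Its real-data application fits a logistic model to amyloid-$\beta$ measurements, and the good match is taken as evidence that the estimated distribution is close to the true one. In the simulations of [1], the scalar models have at most two random parameters, all subjects share an initial value, and there is no noise. The authors leave open how to separate noise from heterogeneity.

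In this paper, we ask how much of such a model may vary between subjects before a perfect match ceases to determine the distribution. The answer depends on the residues of $1/f$. At a simple equilibrium, the residue is the reciprocal of the eigenvalue. We show that RCS data behave as if every measurement were labelled with the residues of its subject, and that exactly two further parameters can then be recovered.

### A. Contribution

- We give a necessary and sufficient condition, $n_p\le\rho+2$, for local nonparametric identifiability of rational scalar DEs from RCS data (Theorem 1). It can be checked from the rank of one Jacobian, without solving the DE.
- We prove global identifiability for the logistic model with random $(r,K,y_0)$ (Theorem 2), and for growth models with any number of random thresholds (Theorem 3). No independence, density or parametric form is assumed.
- We show that unknown additive noise can be separated from heterogeneity in these growth models. We also show that an idealized EIDGM is consistent on every identifiable parameter set (Corollaries 2 and 3).

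### B. Related works

**Ensemble observability and random coefficients.** The closest earlier result is due to Zeng, Waldherr, Ebenbauer and Allgöwer [3, Theorem 7]. For a known linear system, they show that output distributions determine a sufficiently light-tailed initial distribution if the observed directions lie in no proper algebraic variety. Related results for linear random coefficient models, including failure for quadratic regression, appear in [4], [5]. The nonlinear problem has been formulated as a tomography problem [6]. The linear theory does not cover random equilibria together with random rates, and we know of no earlier necessary and sufficient condition for a nonlinear class of this kind.

**Identifiability of DEs.** Browning *et al.* [7] study DEs whose random parameters follow parametric distributions. Yu and Li [8] identify from time marginals a single stochastic DE shared by all subjects. Here each subject has its own vector field, drawn from an arbitrary distribution. Loman, Browning and Baker [9] use equilibrium eigenvalues to identify one parameter vector under an unknown observation map. Residues are also classical invariants of polynomial vector fields and maps [10], [11].

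**Integral geometry and mixture models.** Our proofs use two known ideas. The first is Holmgren's method for analytic Radon transforms [12], [13]. Lemma 4 is a version with parameters of the planar local uniqueness theorem, for which we give a direct proof. The second is that a differential operator annihilating a kernel obstructs identifiability. Le, Bariletto, Rinaldo and Ho [14] develop this for mixture models and also obtain such operators by counting dimensions. The new step is the monodromy argument of Lemma 3, which makes the two methods meet at the same threshold.

## II. Methods

### A. Description of the identifiability problem

We consider
$$y'=f(y,\mathbf p)=\frac{A(y,\mathbf p)}{B(y,\mathbf p)},\qquad y(0)=y_0(\mathbf p),\qquad \mathbf p\in\Omega, \tag{1}$$
where $\Omega\subset\mathbb R^{n_p}$ is open and connected. Here $A$ and $B$ are real polynomials in $y$. Their coefficients and $y_0$ are real analytic in $\mathbf p$. The initial value may be constant or may be one of the parameters.

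For compact $Q\subset\Omega$, let $J_Q$ be the largest open interval containing $0$ on which all solutions $y(t;\mathbf p)$, $\mathbf p\in Q$, exist. The observation times form a set $\mathcal T\subset J_Q$ with an accumulation point in $J_Q$. An arbitrarily short interval qualifies. A *measure* means a finite signed Borel measure, and $g_\#\mu$ denotes the image of $\mu$ under $g$.

**Definition 1.** A measure $\mu$ on $Q$ is *invisible* if $y(t;\cdot)_\#\mu=0$ for all $t\in\mathcal T$. The set $Q$ is *identifiable* if it carries no nonzero invisible measure.

By the Jordan decomposition, $Q$ is identifiable exactly when distinct probability distributions on $Q$ produce distinct RCS data. Lemma 1 shows that invisibility does not depend on $\mathcal T$.

### B. Residues and hitting times

For the local theory we assume that, throughout $\Omega$,
$$A(y,\mathbf p)=a(\mathbf p)\prod_{j=1}^d\big(y-e_j(\mathbf p)\big)^{m_j},\qquad (AB)\big(y_0(\mathbf p),\mathbf p\big)\neq0, \tag{2}$$
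where the equilibria $e_j:\Omega\to\mathbb C$ are real analytic and pairwise distinct at each $\mathbf p$. Unless all solutions are constant, (2) holds locally outside a closed nowhere dense set. Define
$$c_j(\mathbf p)=\operatorname*{Res}_{y=e_j(\mathbf p)}\frac1{f(y,\mathbf p)},\qquad \rho=\max_{\mathbf p\in\Omega}\operatorname{rank}D\mathbf c(\mathbf p),$$
where $\mathbf c=(c_1,\dots,c_d)$ is viewed as a map into $\mathbb R^{2d}$. At a simple zero of $f$, we have $c_j=1/\partial_yf(e_j,\mathbf p)$. Complex equilibria count, as do equilibria that no trajectory approaches.

**Definition 2.** The model is *non-redundant* at $\mathbf p$ if no nonzero $w\in\mathbb R^{n_p}$ satisfies
$$w\cdot\nabla_{\mathbf p}y_0(\mathbf p)=0\quad\text{and}\quad w\cdot\nabla_{\mathbf p}f(\cdot,\mathbf p)\equiv0. \tag{3}$$
Such a point is *regular* if also $\operatorname{rank}D\mathbf c(\mathbf p)=\rho$.

Non-redundancy is the usual rank condition for identifying $\mathbf p$ from a full trajectory. After clearing denominators, (3) is a finite linear system with analytic coefficients. Hence, if the model is non-redundant somewhere, all points outside a proper analytic subset are regular.

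Our main tool is the time at which a subject reaches the level $x$,
$$T(x;\mathbf p)=\int_{y_0(\mathbf p)}^x\frac{ds}{f(s,\mathbf p)}. \tag{4}$$
Scalar solutions are monotone, so RCS data give the distribution of $T(x;\cdot)$, although no subject is seen crossing $x$. When $x$ travels around $e_j$ in the complex plane, $T$ increases by $2\pi\mathrm i\,c_j$. This is how the residues enter the data.

## III. Results

The proofs of Theorems 1–3 are given in the Supplemental materials.

### A. The residue criterion

**Theorem 1.** *Assume (2).*

*(a) If the model is non-redundant somewhere and $n_p\le\rho+2$, then every regular point has an identifiable compact neighborhood.*

*(b) Otherwise, every nonempty open set $O\subset\Omega$ carries an infinite-dimensional space of invisible measures with densities in $C_c^\infty(O)$.*

In case (b), any probability density bounded away from zero on some open set can be perturbed there without changing the data. No estimator is then consistent for all smooth densities, however narrow the parameter range.

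The neighborhood in (a) cannot in general be replaced by an arbitrary compact set. Let $\mathbf p=(2+\beta)(\cos\theta,\sin\theta)$ with $|\beta|<1$. Take $y_0=0$ and $f=1/\partial_xT$, where
$$T(x;\mathbf p)=2x+x\operatorname{Re}\big[e^{\mathrm i\theta}(x-\mathrm i)(x-\mathrm i\beta)\big].$$
The real part equals $(x^2-\beta)\cos\theta+(1+\beta)x\sin\theta$. Thus distinct parameters give distinct trajectories, and every point is regular, with $n_p=2$ and $\rho=0$. For uniform $\theta$, however, the law of $T(x;\cdot)$ depends on $\beta$ only through $|x-\mathrm i\beta|$. The uniform distributions on the circles $\beta=\pm\frac12$ therefore give the same RCS data.

### B. Polynomial and saturating models

**Corollary 1.** *Let $f$ be a polynomial in $y$ of degree $d\ge2$ with simple roots. Assume (2), and let the model be non-redundant somewhere.*

*(i) If $y_0$ is common to all subjects, or if $f(0,\mathbf p)\equiv0$, then case (a) of Theorem 1 holds.*

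*(ii) If the parameters are all $d+1$ coefficients together with $y_0$, then $\rho=d-1$ and case (b) holds.*

*Proof.* At a regular point, let $w\in\ker D\mathbf c$ and $g=w\cdot\nabla_{\mathbf p}f$, so that $\deg g\le d$. All residues of $g/f^2$ vanish. Hence $g/f^2=(q/f)'$ for a unique polynomial $q$ with $\deg q<d$. If $q\ne0$, then $g=q'f-qf'$ has degree exactly $\deg q+d-1$, so $q$ is affine.

By non-redundancy, $w\mapsto(w\cdot\nabla y_0,\,q)$ embeds $\ker D\mathbf c$ in a three-dimensional space. A common initial value forces $w\cdot\nabla y_0=0$. If $f(0,\mathbf p)\equiv0$, then $0=g(0)=-q(0)f'(0)$ forces $q(0)=0$. In both cases $n_p-\rho\le2$. In (ii) the embedding is onto, so $n_p-\rho=3$. ∎

Thus a single scalar measurement per subject can identify a joint distribution of any dimension. Table I lists further examples.

**Table I. Local identifiability when all coefficients shown are random.**

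| Model | $f$ | $\rho$ | Common $y_0$ | Random $y_0$ |
|---|---|---|---|---|
| Exponential | $ry$ | 1 | yes | yes |
| Logistic | $ry(1-y/K)$ | 1 | yes | yes |
| Harvested logistic | $ry(1-y/K)-h$ | 1 | yes | **no** |
| Allee | $ry(1-y/K_1)(1-y/K_2)$ | 2 | yes | yes |
| Michaelis–Menten | $-Vy/(K+y)$ | 1 | yes | yes |
| Hill | $-Vy^2/(K^2+y^2)$ | 0 | yes | **no** |
| Polynomial, $d\ge2$ | $\sum_{k=0}^da_ky^k$ | $d-1$ | yes | **no** |

With random $y_0$, the harvested logistic and Allee models both have four parameters, but only the second is identifiable. For the first, the obstruction is explicit. Between two real equilibria,
$$T=s+c\log\frac{x-e_1}{e_2-x},$$
and $(c,s,e_1,e_2)$ are coordinates. For every $x$, the operator
$$(e_2-e_1)\,\partial_{e_1}\partial_{e_2}+c\,\partial_s(\partial_{e_1}+\partial_{e_2})$$
annihilates all smooth functions of $T$. Its adjoint therefore maps test functions to invisible densities.

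### C. Logistic population model

For the model $y'=ry(1-y/K)$ used in [1], no localization is needed.

**Theorem 2.** *Let $\pi$ and $\pi'$ be compactly supported probability distributions of $(r,K,y_0)\in(0,\infty)^3$ with the same RCS data. Then $\pi=\pi'$ on $\{y_0\ne K\}$, and their restrictions to $\{y_0=K\}$ have the same $K$-marginal. In particular, they induce the same law of the whole trajectory $(y(t))_{t\ge0}$.*

This is the most that could hold, because $r$ has no effect on a subject that starts at $K$. For logistic populations, RCS data therefore identify everything that longitudinal data identify.

### D. Growth models with several thresholds

Consider
$$y'=ry\prod_{j=1}^m\Big(1-\frac y{K_j}\Big),\qquad \mathbf p=(r,K_1,\dots,K_m,y_0). \tag{5}$$
The case $m=1$ is the logistic model, and $m=2$ with $r<0$ is the Allee model.

**Theorem 3.** *Let $E_1<\dots<E_m$ be disjoint compact intervals in $(0,\infty)$. Let $Q$ be any compact set on which $r$ is nonzero and has one sign, $K_j\in E_j$, and $y_0\in(0,K_m)\setminus\{K_1,\dots,K_{m-1}\}$. Then $Q$ is identifiable.*

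## IV. Application to estimation from RCS data

### A. Separating noise from heterogeneity

**Corollary 2.** *Let $Q$ be as in Theorem 3, with $y_0<K_1$ on $Q$. Suppose we observe $y(t;\mathbf p)+\varepsilon$, where $\mathbf p\sim\pi$ on $Q$, and $\varepsilon$ is independent of $\mathbf p$ with an arbitrary unknown law $\eta$ that does not depend on $t$. Then the distributions observed at $t\in\mathcal T$ determine both $\pi$ and $\eta$.*

*Proof.* Let $\Phi_\pi(t,\xi)=\int e^{\mathrm i\xi y(t;\mathbf p)}d\pi$, which is real analytic in $t\in J_Q=\mathbb R$. If $(\pi,\eta)$ and $(\pi',\eta')$ give the same data, then
$$\Phi_\pi(t,\xi)\,\hat\eta(\xi)=\Phi_{\pi'}(t,\xi)\,\hat\eta'(\xi)$$
for $t\in\mathcal T$, and hence for all real $t$. Every solution tends to $0$ as $rt\to-\infty$, so $\eta=\eta'$. Since $\hat\eta\ne0$ near the origin, $\Phi_\pi=\Phi_{\pi'}$ for small $\xi$. All moments of $y(t)$ then agree, and Theorem 3 gives $\pi=\pi'$. ∎

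For $m=1$ this covers logistic accumulation from below capacity, the model for the amyloid data in [1].

### B. Consistency of Wasserstein matching

Let $\nu$ be a probability distribution of observation times whose support is an infinite compact subset of $J_Q$. Write $P_\pi$ for the law of $(t,y(t;\mathbf p))$ under $\nu\otimes\pi$. Let $\hat P_N$ be the empirical measure of $N$ independent draws from $P_{\pi^*}$. Let $P^N_\pi$ be defined as $P_\pi$, with $y$ replaced by an emulator whose uniform error on $\operatorname{supp}\nu\times Q$ is $\delta_N\to0$.

**Corollary 3.** *Let $Q$ be identifiable and let $\pi^*$ be supported in $Q$. Suppose that $\pi_N$ minimizes $W_1(P^N_\pi,\hat P_N)$ over probability distributions on $Q$, up to an error tending to $0$. Then $W_1(\pi_N,\pi^*)\to0$ almost surely.*

*Proof.* Comparing $\pi_N$ with $\pi^*$ gives
$$W_1(P_{\pi_N},P_{\pi^*})\le2\delta_N+2W_1(\hat P_N,P_{\pi^*})+o(1),$$
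which tends to $0$ almost surely. Any weak limit point $\pi$ of $(\pi_N)$ thus satisfies $P_\pi=P_{\pi^*}$. The distributions of $y(t)$ agree for $\nu$-almost every $t$, and by continuity on all of $\operatorname{supp}\nu$. Identifiability gives $\pi=\pi^*$, and compactness of $Q$ finishes the proof. ∎

## V. Conclusion

We determined how much heterogeneity RCS data can resolve locally in a rational scalar DE: the independent residues of $1/f$, and two further parameters. For logistic and multi-threshold growth, identifiability also holds on large explicit parameter sets. In these models the common initial value used in [1] is unnecessary. With a random initial value, however, adding a random harvesting term to the logistic model destroys identifiability.

The results have three limitations. First, the positive statements need infinitely many observation times, so they do not certify an estimate based on four fixed ages. They support designs in which subjects are measured at many different times. Second, the proofs rely on analytic continuation and give no stability estimate or convergence rate. Third, hitting times are a scalar tool, and we do not treat systems such as the Lorenz equations.

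## Appendix: Supplemental materials

### Mathematical analysis

The analysis has five steps. 1) We pass to hitting times and show that the data determine their joint distribution with the residues. 2) We recover two further parameters, proving Theorem 1(a). 3) We show that three cannot be recovered, proving Theorem 1(b). 4) We prove Theorem 2. 5) We prove Theorem 3.

We repeatedly use that a compactly supported measure with vanishing moments is zero.

### 1) From RCS data to residues

**Lemma 1.** *A measure $\mu$ on $Q$ is invisible if and only if $y(t;\cdot)_\#\mu=0$ for all $t\in J_Q$, and if and only if this holds for all $t$ near $0$.*

*Proof.* The flow is jointly real analytic and $Q$ is compact, so each moment $\int y(t;\mathbf p)^kd\mu$ is real analytic on $J_Q$. Apply the identity theorem. ∎

Lemma 1 does not use (2).

**Lemma 2.** *Assume (2) and let $\mathbf p^*\in\Omega$. For every sufficiently small open interval $I\ni y_0(\mathbf p^*)$, there is a neighborhood $U$ of $\mathbf p^*$ such that $T$ is real analytic on $I\times U$ and the following hold.*

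*(i) A measure $\mu$ with compact support in $U$ is invisible if and only if $T(x;\cdot)_\#\mu=0$ for all $x\in I$.*

*(ii) For $\mathbf p\in U$, a vector $w$ satisfies (3) if and only if $w\cdot\nabla_{\mathbf p}T(\cdot;\mathbf p)\equiv0$ on $I$.*

*Proof.* Replacing $y$ by $-y$ if necessary, assume $f(y_0(\mathbf p^*),\mathbf p^*)>0$. Choose an interval $I_0$, a neighborhood $U_0$ and $\tau>0$ such that $AB>0$ on $I_0\times U_0$, and $y(t;\mathbf p)\in I_0$ for $|t|\le\tau$ and $\mathbf p\in U_0$. For these $t,\mathbf p$ and for $x\in I_0$,
$$y(t;\mathbf p)\le x\iff t\le T(x;\mathbf p). \tag{6}$$
Take $I\subset I_0$ and $U\subset U_0$ so small that $|T|<\tau$ on $I\times U$ and $y_0(U)\subset I$.

If $\mu$ is invisible, Lemma 1 and (6) give $\mu\{T(x;\cdot)\ge t\}=0$ for $|t|\le\tau$ and $x\in I$. Hence $T(x;\cdot)_\#\mu=0$. Conversely, for small $t$ the map $y(t;\cdot)$ sends $\operatorname{supp}\mu$ into a compact subset of $I$. By (6), the distribution function of $y(t;\cdot)_\#\mu$ vanishes on $I$. This proves (i).

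Part (ii) follows from
$$w\cdot\nabla T=-\frac{w\cdot\nabla y_0}{f(y_0,\mathbf p)}-\int_{y_0}^x\frac{w\cdot\nabla f}{f^2}\,ds. \qquad ∎$$

**Lemma 3.** *Let $Q\subset\Omega$ be compact, and suppose $e_j(Q)\subset E_j$, where $E_1,\dots,E_d\subset\mathbb C$ are disjoint compact convex sets. Let $I$ be a real open interval avoiding these sets, with (4) defined and continuous on $I\times Q$. If a measure $\mu$ on $Q$ satisfies $T(x;\cdot)_\#\mu=0$ for all $x\in I$, then*
$$\big(T(x;\cdot),\mathbf c\big)_\#\mu=0\qquad\text{for all }x\in I.$$

*Proof.* Let $D=\mathbb C\setminus\bigcup_jE_j$. For every $\mathbf p\in Q$, the function $\partial_xT=B/A$ is holomorphic in $D$. Thus $T(\cdot;\mathbf p)$ continues along any path in $D$ starting in $I$. The continuation uses a chain of discs independent of $\mathbf p$ and is jointly continuous in $(x,\mathbf p)$. Hence $\int T(x;\mathbf p)^kd\mu$ continues along the same path. It vanishes on $I$, so all its continuations vanish.

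Fix $x\in I$. For each $\mathbf n\in\mathbb Z^d$ there is a loop in $D$, based at $x$, with winding number $n_j$ around $E_j$. By the residue theorem,
$$\int\Big(T(x;\mathbf p)+2\pi\mathrm i\sum_jn_jc_j(\mathbf p)\Big)^kd\mu=0.$$
The left side is a polynomial in $\mathbf n$ that vanishes on $\mathbb Z^d$, so its coefficients vanish. Therefore $\int T(x;\cdot)^l\,\mathbf c^\alpha d\mu=0$ for all $l\ge0$ and all multi-indices $\alpha$.

Since $f$ is real and $\Omega$ is connected, complex conjugation permutes the $c_j$ by a fixed permutation. Hence all joint moments of $(T(x;\cdot),\operatorname{Re}\mathbf c,\operatorname{Im}\mathbf c)$ vanish. ∎

### 2) Recovering two further parameters

The next proof combines Holmgren's duality argument with Ovsyannikov's iteration for the Cauchy–Kovalevskaya theorem.

**Lemma 4.** *Let $\varphi(x,u,v)$ be real analytic on $I\times V_0$, where $I\ni0$ is an open interval and $V_0$ is a neighborhood of $0$ in $\mathbb R^\rho\times\mathbb R^2$. Suppose that*
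$$\det\frac{\partial(\varphi,\varphi_x)}{\partial(v_1,v_2)}\ne0$$
*at the origin. Then there is a neighborhood $V\subset V_0$ of $0$ with the following property. If $\mu$ has compact support in $V$ and $(u,\varphi(x,u,v))_\#\mu=0$ for all $x\in I$, then $\mu=0$.*

*Proof.* Adding a function of $x$ to $\varphi$ changes neither hypothesis, so we may assume $\varphi(x,0,0)=x^2$. The map
$$\Theta(x,u,v)=(x,u,s,q):=(x,u,\varphi,\varphi_x)$$
is an analytic diffeomorphism near the origin and fixes it. Hence $\varphi_{xx}=F\circ\Theta$ near the origin, where $F$ is holomorphic and bounded by some $M$ on the polydisc of some radius $2R$. Fix a neighborhood $W$ of the origin on which this identity holds, $\Theta$ is injective, and all components of $\Theta$ have modulus less than $R$. With $X=\partial_x+q\partial_s+F\partial_q$, we have
$$\partial_x(\psi\circ\Theta)=(X\psi)\circ\Theta. \tag{7}$$

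*The adjoint equation.* We claim that the following holds for all sufficiently small $\varepsilon>0$. For every polynomial $h(x,u,s,q)$, there are holomorphic functions $\psi(x,u,s,q)$ and $b(x,u,s)$ on $\{|x|,|u_j|,|q|<R,\ |s-\varepsilon|<2\varepsilon\}$ with
$$X\psi=h-b,\qquad \psi|_{s=\varepsilon}=0. \tag{8}$$

Set $Sg=(g-g|_{q=0})/q$ and $\Lambda_sg=-S(\partial_xg+F\partial_qg)$. For $R\le r\le2R$, let $\|g\|_r$ be the supremum of $|g|$ over $|x|,|q|<r$ and $|u_j|<R$. The Schwarz lemma gives $\|Sg\|_r\le2\|g\|_r/R$. Together with Cauchy's estimate, this gives, for $|s|<2R$,
$$\|\Lambda_sg\|_{r'}\le\frac{C\|g\|_r}{r-r'}\quad(R\le r'<r\le2R),\qquad C=\frac{2(1+M)}R.$$
Define
$$\psi_0(s)=\int_\varepsilon^sSh(\sigma)\,d\sigma,\qquad \psi_k(s)=\int_\varepsilon^s\Lambda_\sigma\psi_{k-1}(\sigma)\,d\sigma.$$
Let $H$ bound $\|\psi_0(s)\|_{2R}$ for $|s|<2R$. Decreasing the radius by $R/k$ at each of the $k$ applications of $\Lambda$, we obtain
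$$\|\psi_k(s)\|_R\le H\Big(\frac{Ck}R\Big)^k\frac{|s-\varepsilon|^k}{k!}\le H\Big(\frac{eC|s-\varepsilon|}R\Big)^k.$$
If $3\varepsilon<2R$ and $2eC\varepsilon<R$, then $\psi=\sum_k\psi_k$ converges uniformly on the stated domain. These two conditions do not involve $h$. The sum vanishes at $s=\varepsilon$ and satisfies
$$\partial_s\psi=S(h-\partial_x\psi-F\partial_q\psi).$$
Multiplying by $q$ gives (8), with $b=(h-\partial_x\psi-F\partial_q\psi)|_{q=0}$.

*Duality.* Fix such an $\varepsilon$ for which $I_\varepsilon=[-2\sqrt\varepsilon,2\sqrt\varepsilon]$ satisfies $I_\varepsilon\subset I$ and $I_\varepsilon\times\{0\}\subset W$. Choose $V$ so that $I_\varepsilon\times V\subset W$ and $|\varphi-x^2|<\varepsilon/2$ on $I_\varepsilon\times V$. At points of this set with $\varphi\le\varepsilon$, the value of $\Theta$ lies in the domain of $\psi$.

For fixed $(u,v)\in V$, we have $\varphi>\varepsilon$ at both ends of $I_\varepsilon$. Thus $\{x\in I_\varepsilon:\varphi<\varepsilon\}$ is a finite union of intervals, and $\psi\circ\Theta$ vanishes at their endpoints. Integrating (7) over these intervals and then against $\mu$, and using (8), we get
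$$\iint\mathbf 1_{\{\varphi<\varepsilon\}}\,h\circ\Theta\;dx\,d\mu=\int_{I_\varepsilon}\int\mathbf 1_{\{\varphi<\varepsilon\}}\,b(x,u,\varphi)\,d\mu\,dx=0.$$
The last equality holds because, for each $x$, the integrand is a bounded function of $(u,\varphi)$.

Since $h$ is an arbitrary polynomial and $\Theta$ is injective, the measure $\mathbf 1_{\{\varphi<\varepsilon\}}\,dx\otimes\mu$ is zero. For $x^2<\varepsilon/2$ the indicator equals $1$ on all of $V$. Hence $\mu=0$. ∎

**Proof of Theorem 1(a).** Let $\mathbf p^*$ be regular. By the constant rank theorem, there are analytic coordinates $(u,v)\in\mathbb R^\rho\times\mathbb R^{n_p-\rho}$ near $\mathbf p^*$ in which $u$ consists of $\rho$ real components of $\mathbf c$, and $\mathbf c$ depends only on $u$.

Choose small disjoint closed discs $E_j$ centered at the $e_j(\mathbf p^*)$ and not containing $y_0(\mathbf p^*)$. Take $I$ and $U$ as in Lemma 2, so small that $I$ avoids the discs and $e_j(U)\subset E_j$. By Lemmas 2 and 3, every invisible $\mu$ with compact support in $U$ satisfies
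$$(u,T(x;\cdot))_\#\mu=0\qquad(x\in I).$$
By Lemma 2(ii), the functions $\partial_{v_k}T(\cdot;\mathbf p^*)$ are linearly independent on $I$.

If $n_p-\rho\le1$, then $(u,T(x;\cdot))$ is injective near $\mathbf p^*$ for some $x\in I$. If $n_p-\rho=2$, the Wronskian of the two independent analytic functions is nonzero at some $x_0\in I$, and Lemma 4 applies to $\varphi=T$ at $(x_0,\mathbf p^*)$. In either case, $\mu=0$ whenever it is supported in a sufficiently small fixed neighborhood of $\mathbf p^*$. ∎

### 3) Constructing invisible measures

**Proof of Theorem 1(b).** Choose $\mathbf p^*\in O$ with $\operatorname{rank}D\mathbf c(\mathbf p^*)=\rho$. Take $I$ and a connected open $U\subset O$ as in Lemma 2, with coordinates $(u,v)$ as above. It suffices to find a nonzero differential operator $L$ on $U$, with real analytic coefficients, such that
$$L\big[G(T(x;\cdot))\big]=0\qquad\text{for all }x\in I,\ G\in C^\infty(\mathbb R). \tag{9}$$
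Indeed, for $\chi\in C_c^\infty(U)$, integration by parts and Lemma 2(i) then show that the density $L^*\chi$ is invisible. By analyticity, $L$ is nonzero on every ball, so every ball supports some $\chi$ with $L^*\chi\neq0$. Disjoint balls give infinitely many independent densities.

Suppose first that the model is redundant everywhere. Then the system (3) has rank less than $n_p$ over the fraction field of the real analytic functions on $U$. It therefore has an analytic solution $w(\mathbf p)\not\equiv0$. By Lemma 2(ii), $L=w\cdot\nabla$ satisfies (9).

Now suppose that $n_p-\rho\ge3$, and let $\partial^\alpha$ denote derivatives in $(v_1,v_2,v_3)$. For $|\alpha|\ge1$, the rational function $\partial_x\partial^\alpha T=\partial^\alpha(B/A)$ has denominator $A^{|\alpha|+1}$ and is $O(|x|^{\deg B})$ at infinity. Differentiating a contour integral around $e_j$ shows that its residue there is $\partial^\alpha c_j=0$.

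Hence $\partial^\alpha T$ is itself rational in $x$. Its pole at $e_j$ has order at most $2|\alpha|m_j$, and it is $O(|x|^{\deg B+1})$. With $D_0=2\deg A+\deg B+1$, it follows that $A^{2|\alpha|}\partial^\alpha T$ is a polynomial in $x$ of degree at most $D_0|\alpha|$.

By the chain rule,
$$\partial^\alpha[G(T)]=\sum_{k=1}^{|\alpha|}G^{(k)}(T)\,b_{\alpha,k},$$
where $b_{\alpha,k}$ is a sum of products $\partial^{\beta_1}T\cdots\partial^{\beta_k}T$ with nonzero $\beta_l$ summing to $\alpha$. Put $b_{\alpha,k}=0$ for $k>|\alpha|$. For $|\alpha|\le N$, the function $A^{2N}b_{\alpha,k}$ is a real polynomial in $x$ of degree at most $D_0N$. Its coefficients are analytic in $\mathbf p$, by interpolation at fixed points of $I$.

The operator $L=\sum_{1\le|\alpha|\le N}\ell_\alpha(\mathbf p)\partial^\alpha$ satisfies (9) provided that
$$\sum_\alpha\ell_\alpha A^{2N}b_{\alpha,k}\equiv0,\qquad k=1,\dots,N.$$
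These are at most $N(D_0N+1)$ homogeneous linear equations, with analytic coefficients, in $\binom{N+3}3-1$ unknowns. For large $N$ there are more unknowns than equations. Solving over the fraction field and clearing denominators gives the required $L$. ∎

### 4) The logistic model

**Proof of Theorem 2.** Let $\mu=\pi-\pi'$, and use the coordinates $(a,b,r)$ with $a=1/K$ and $b=1/y_0-1/K$. Then
$$z(t):=1/y(t)=a+be^{-rt}\qquad(t\ge0).$$
Use the right side to define $z(t)$ for all real $t$. Its moments under $\mu$ are entire in $t$ and vanish for $t\ge0$, by Lemma 1. Hence $z(t)_\#\mu=0$ for all $t\in\mathbb R$.

Choose $R$ and $r_1,r_2$ such that $|a|<R$ and $0<r_1\le r\le r_2$ on the support of $\mu$. Let $\mu_+$ be the restriction of $\mu$ to $\{b>0\}$. For $x>R$, the inequality $z(t)>x$ holds exactly when $b>0$ and
$$t<\tau_x:=\frac{\log b-\log(x-a)}r.$$
Therefore $(\tau_x)_\#\mu_+=0$. The function $\tau_x$ is bounded above but possibly not below, so we use exponentials in place of the moments in Lemma 3.

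For $\lambda>0$, the function
$$H(\zeta)=\int\exp\Big(\frac\lambda r\big[\log b-\zeta-\operatorname{Log}(1-ae^{-\zeta})\big]\Big)\,d\mu_+$$
is holomorphic on $\operatorname{Re}\zeta>\log R$, because its integrand is locally uniformly bounded. It vanishes for real $\zeta$, and hence identically. Taking $\zeta=\log x-2\pi\mathrm in$ gives
$$\int e^{\lambda\tau_x}e^{2\pi\mathrm in\lambda/r}\,d\mu_+=0\qquad(n\in\mathbb Z).$$
If $0<\lambda<r_1$, the map $r\mapsto e^{2\pi\mathrm i\lambda/r}$ is injective on $[r_1,r_2]$. By the Stone–Weierstrass theorem, $\int e^{\lambda\tau_x}\psi(r)\,d\mu_+=0$ for all such $\lambda$ and all continuous $\psi$. Uniqueness of the Laplace transform on a half-line now gives $(\tau_x,r)_\#\mu_+=0$.

Integrating the bounded function $e^{kr\tau_x}\psi(r)$, we obtain
$$\int b^k(x-a)^{-k}\psi(r)\,d\mu_+=0\qquad(k\ge1,\ x>R).$$
Since $(x-a)^{-k}=\sum_{l\ge0}\binom{k+l-1}{l}a^lx^{-k-l}$, it follows that $\int a^lb^k\psi(r)\,d\mu_+=0$ for all $l\ge0$ and $k\ge1$. Hence $b\,\mu_+=0$, and so $\mu_+=0$.

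The argument did not use the sign of $a$. Applied to $-z$, it shows that $\mu$ also vanishes on $\{b<0\}$. Thus $\mu$ is concentrated on $\{b=0\}=\{y_0=K\}$. There $z(t)=1/K$, so the $K$-marginal of $\mu$ vanishes. ∎

### 5) Several thresholds

We first show that the residues determine real equilibria up to an affine map. This fact belongs to the classification theory of polynomial vector fields [10]; we include an elementary proof.

**Lemma 5.** *Let $f$ be a real polynomial of degree $d\ge2$ with roots $e_1<\dots<e_d$. The vector $(1/f'(e_j))_{j=1}^d$ determines the ratios $(e_j-e_1)/(e_d-e_1)$.*

*Proof.* We may assume $d\ge3$. Put $\gamma_j=f'(e_1)/f'(e_j)$. These numbers depend only on the roots and are invariant under affine maps. By the residue theorem,
$$\sum_j\gamma_je_j^k=0\qquad(0\le k\le d-2). \tag{10}$$
Let $\Delta=\{0=e_1<\dots<e_d=1\}$ and $s_j=\gamma_1+\dots+\gamma_j$, so that $s_1=1$ and $s_d=0$. It suffices to prove that $\Gamma(e)=(s_2,\dots,s_{d-1})$ is injective on $\Delta$.

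Consider the step function equal to $s_j$ on $(e_j,e_{j+1})$. By (10) and summation by parts, it is orthogonal to all polynomials of degree at most $d-3$. It is nonzero, so it changes sign at least $d-2$ times. Thus $s_1,\dots,s_{d-1}$ are nonzero and alternate in sign, and $\Gamma$ maps $\Delta$ into an open orthant $\mathcal O\subset\mathbb R^{d-2}$.

If a tangent vector $\dot e$ lies in $\ker D\Gamma$, then $\dot\gamma=0$. Differentiating (10) gives
$$\sum_{j=2}^{d-1}\gamma_j\dot e_je_j^{k}=0\qquad(0\le k\le d-3).$$
This is a nonsingular Vandermonde system, so $\dot e=0$. Hence $\Gamma$ is a local diffeomorphism.

Suppose that a sequence in $\Delta$ converges to a boundary point while its image converges in $\mathcal O$. The limit configuration has between $2$ and $d-1$ distinct points. By (10) and the Vandermonde determinant, the limiting $\gamma_j$ sum to zero over each group of merged roots. The first group gives $s_j=0$ for some $1\le j\le d-1$, a contradiction. Thus $\Gamma:\Delta\to\mathcal O$ is proper.

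A proper local diffeomorphism into a connected manifold is a covering. Since $\Delta$ is connected and $\mathcal O$ is simply connected, $\Gamma$ is injective. ∎

**Proof of Theorem 3.** Put $K_0=0$ and $E_0=\{0\}$. Let $c_j$ be the residue at $K_j$, so that $c_0=1/r$. The set $Q$ is the disjoint union of the compact sets
$$Q_l=Q\cap\{K_l<y_0<K_{l+1}\},\qquad 0\le l<m,$$
and $J_Q=\mathbb R$. Let $\mu$ be invisible, let $\mu_l$ be its restriction to $Q_l$, and let $I_l$ be the open gap between $E_l$ and $E_{l+1}$. We show that each $\mu_l$ vanishes.

Fix $x\in I_l$. Subjects outside $Q_l$ never cross $x$. Those in $Q_l$ cross it once, at time $T(x;\mathbf p)$, and all in the same direction. For $t<t'$, the difference $\mu\{y(t)\le x\}-\mu\{y(t')\le x\}$ thus equals $\mu_l\{t\le T<t'\}$ or $-\mu_l\{t<T\le t'\}$. It vanishes by Lemma 1, so $T(x;\cdot)_\#\mu_l=0$. Lemma 3 gives
$$\int e^{\lambda T(x;\mathbf p)}\psi(\mathbf c)\,d\mu_l=0 \tag{11}$$
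for all $x\in I_l$, all real $\lambda$ and all continuous complex-valued $\psi$.

On $I_l$, partial fractions give
$$T(x;\mathbf p)=T_0(\mathbf p)+c_0\log x+\sum_{j=1}^mc_j\log|1-x/K_j|,$$
where $T_0$ is continuous and $\partial T_0/\partial y_0=-1/f(y_0,\mathbf p)\ne0$. Continue (11) through the upper half-plane to $I_0$. The formula for $T$ changes only by the constant $\mathrm i\pi\sum_{1\le j\le l}c_j$. For fixed $x$ and $\lambda$, this constant and $c_0\log x$ depend only on $\mathbf c$, so they can be absorbed into $\psi$. Hence, for small $x>0$,
$$\int e^{\lambda T_0}\prod_{j=1}^m(1-x/K_j)^{\lambda c_j}\,\psi(\mathbf c)\,d\mu_l=0. \tag{12}$$

By Lemma 5, $K_j/K_1=\kappa_j(\mathbf c)$ for some functions $\kappa_j$. They are continuous on $\mathbf c(Q_l)$, because $Q_l$ is compact. We can therefore expand
$$\prod_{j=1}^m(1-x/K_j)^{\lambda c_j}=\sum_{k\ge0}P_k(\lambda,\mathbf c)\,(x/K_1)^k,$$
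where $P_k$ is a polynomial in $\lambda$ of degree at most $k$, with coefficients continuous in $\mathbf c$. Its coefficient of $\lambda^k$ is $\theta^k/k!$, where
$$\theta=K_1\lim_{x\to0}\Big(\frac1{f(x,\mathbf p)}-\frac1{rx}\Big)=\frac1r\sum_{j=1}^m\frac{K_1}{K_j}.$$
This is bounded away from zero on $Q_l$. So for each $k$ and all large $\lambda$, the function $P_k(\lambda,\cdot)$ has no zero on $\mathbf c(Q_l)$.

Take the coefficient of $x^k$ in (12) and replace $\psi$ by $\psi/P_k$. We obtain
$$\int e^{\lambda T_0}K_1^{-k}\,\psi(\mathbf c)\,d\mu_l=0$$
for all large $\lambda$. The left side is entire in $\lambda$, so it vanishes identically. Differentiating at $\lambda=0$ shows that all joint moments of $(T_0,K_1^{-1},\mathbf c)$ under $\mu_l$ vanish.

Finally, this map is injective on $Q_l$. The residues give $r$ and the ratios $K_j/K_1$, the value of $K_1$ then gives all thresholds, and $T_0$ is strictly monotone in $y_0\in(K_l,K_{l+1})$. Therefore $\mu_l=0$. ∎
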